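# Exact LPEC Penalization by Completing the Square

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given of Mangasarian's exact penalty theorem for a linear program with equilibrium constraints (LPEC). The theorem says that, for large values of the penalty parameter $\alpha$, the penalty problem has a minimizer which is an exact LPEC solution plus a term proportional to $1/\alpha$, and whose complementarity residual is proportional to $1/\alpha^2$. The proof has three features: (i) It uses one active-set argument and one completion of the square, with no multipliers, no bases, and no appeal to an existence or penalty convergence theorem. (ii) It shows that one path of minimizers suffices, where the original statement allows finitely many. (iii) It gives the exactness theorem for uncoupled constraints, which covers misclassification minimization, as an immediate special case.

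## 1 Introduction

Given two finite point sets in $R^n$, one would like a plane that puts as few points as possible on the wrong side. Mangasarian [10] wrote this problem as an LPEC and moved the complementarity condition into the objective as a quadratic penalty. His main theorem [10, Theorem 3.2] applies to a general LPEC and assumes only feasibility and a lower bound on the objective. It shows that an exact solution can be identified at a finite value of the penalty parameter, even though the penalty minimizers themselves may never be feasible.

The proof in [10] rests on four outside results. The Frank–Wolfe theorem [2] supplies a minimizer. The Karush–Kuhn–Tucker (KKT) conditions lead to a linear complementarity problem. A lemma from [8] supplies a basic solution of that problem. Finally, a penalty convergence theorem from [9] is used twice, to identify the limit and to remove unwanted terms from the residual.

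We know of no later proof of this theorem. Related exactness results use a different penalty function [11], need conditions such as strict complementarity [7], or concern constraints that split into blocks [1, 3]. The closest recent result is that of Lee, Li and Pham [6, Claim 3.2], who show that a parametric quadratic program is solved by one of finitely many affine functions of the parameter. This could replace the first half of the proof in [10]. However, it too is derived from the Frank–Wolfe theorem and the KKT conditions, together with a selection theorem for polyhedral multifunctions.

The proof below uses none of these results. Its starting point is a known idea: at a solution of a quadratic program with as many active constraints as possible, the objective is strictly convex along those constraints. Vavasis [14] used this idea to place quadratic programming in NP, and Tardella [13] obtained the Frank–Wolfe theorem from a face argument of this kind. Lemma 3.1 is a version of this fact; we prove it in full but do not claim it as new. Also classical are the affine motion of a minimizer with a fixed active set [12], and the comparison of rational functions by their eventual signs [5]. The present contribution is to see that these ideas make the rest of the original argument unnecessary. When the penalty function is expanded about the point of least residual on the active constraints, a single identity, (9) below, displays the path, the optimality of its limit and the residual formula.

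Section 2 recalls the LPEC for misclassification minimization (Proposition 2.1). Section 3, which can be read on its own, contains the whole proof of the main theorem (Lemma 3.1 and Theorem 3.2) and then the extraction formula (Corollary 3.3). Section 4 deduces the uncoupled case (Theorem 4.1), and Section 5 concludes.

Our notation follows [10]. The scalar product of vectors $x$ and $y$ is written $xy$, and $x\perp y$ means $xy=0$. The letter $e$ stands for a vector of ones. The vector $x_+$ has components $\max\{x_i,0\}$, and $x_*$ has components $1$ where $x_i>0$ and $0$ elsewhere. An inequality is *active* at a point if it holds there with equality.

## 2 Counting Misclassified Points by an LPEC

Let the two point sets be the rows of $A\in R^{m\times n}$ and $B\in R^{k\times n}$. For the plane $wx=\gamma$ put

$$\rho=\rho(w,\gamma):=\begin{pmatrix}-Aw+e\gamma+e\\ Bw-e\gamma+e\end{pmatrix}.$$

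The misclassification count of [10] is $e\rho_*$, the number of positive components of $\rho$.

**Proposition 2.1** ***The Count as an LPEC*** [10, Proposition 2.2] *A pair $(w,\gamma)$ minimizes $e\rho_*$ if and only if, together with some $(r,u)$, it solves*

$$\min_{w,\gamma,r,u}\ er\quad\text{subject to}\quad 0\le r\perp u-\rho(w,\gamma)\ge0,\qquad 0\le u\perp e-r\ge 0. \tag{1}$$

**Proof** Fix $(w,\gamma)$. If $\rho_i>0$, the constraints force $u_i>0$ and hence $r_i=1$. Thus $er\ge e\rho_*$. Equality holds at the feasible choice $r=\rho_*$, $u=\rho_+$. $\square$

## 3 Penalization of the General LPEC

Let $M\in R^{\ell_1\times\ell_1}$, $N\in R^{\ell_1\times\ell_2}$, $c,q\in R^{\ell_1}$ and $d\in R^{\ell_2}$. For $z=(x,y)$ define the objective, the complementarity residual, and the quadratic part of the residual:

$$f(z):=cx+dy,\qquad g(z):=x(Mx+Ny+q),\qquad Q(z):=x(Mx+Ny).$$

Put

$$S_0:=\{z\mid Mx+Ny+q\ge0,\ z\ge0\},\qquad S:=\{z\in S_0\mid g(z)=0\}. \tag{2}$$

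Note that $g\ge0$ on $S_0$. The LPEC is

$$\min_{z\in S} f(z), \tag{3}$$

and its penalty problem, for $\alpha>0$, is

$$\min_{z\in S_0}P(z,\alpha),\qquad P(z,\alpha):=f(z)+\alpha g(z). \tag{4}$$

A *flat* is a nonempty affine set $F$ obtained by turning some of the inequalities defining $S_0$, possibly none, into equations and dropping the others. There are finitely many flats. Let $L_F$ be the linear subspace parallel to $F$. Call $F$ *definite* if $Q(h)>0$ for every nonzero $h\in L_F$. In particular, a one-point flat is definite.

On a definite flat $F$, the function $P(\cdot,\alpha)$ has a positive definite quadratic part, so it has a unique minimizer $z_F(\alpha)$. We call these points the *candidates*. A candidate need not lie in $S_0$.

**Lemma 3.1** ***Some Candidate Is Optimal*** *Let $\alpha>0$, let $S_0$ be nonempty, and let $P(\cdot,\alpha)$ be bounded below on $S_0$. Then some candidate solves (4).*

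**Proof** Write $P$ for $P(\cdot,\alpha)$ and let $v\in S_0$. Since there are finitely many candidates, it suffices to find one in $S_0$ whose value is at most $P(v)$. Among the points $z\in S_0$ with $P(z)\le P(v)$, choose one with the most active inequalities. Let $F$ be the flat defined by those inequalities.

For any nonzero $h\in L_F$, consider $\varphi(t):=P(z+th)$ on the closed interval $J:=\{t\mid z+th\in S_0\}$. This interval contains $0$, and it has an endpoint because the nonnegative orthant contains no line. At any endpoint an additional inequality is active, so by the choice of $z$ we have $\varphi>P(v)\ge\varphi(0)$ there.

Thus the polynomial $\varphi$ is nonconstant. Being bounded below on $J$, it attains its minimum on $J$, necessarily at an interior point. A nonconstant polynomial of degree at most two with a local minimum is an upward parabola. Hence its leading coefficient $\alpha Q(h)$ is positive, and its minimizer over all of $R$ lies in $J$.

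Since $h$ was arbitrary, $F$ is definite. If $z_F(\alpha)\ne z$, take $h=z_F(\alpha)-z$. Then $\varphi$ is least at $t=1$, so $1\in J$. In either case $z_F(\alpha)\in S_0$, and $P(z_F(\alpha))\le P(z)\le P(v)$. $\square$

**Theorem 3.2** ***Exactness Along a Single Path*** *Suppose that $S$ is nonempty and that $f$ is bounded below on $S_0$. Then there are $\bar\alpha>0$, a solution $z_0=(x_0,y_0)$ of the LPEC (3), and a vector $p=(a,b)$, all depending only on $M,N,c,d,q$, such that for every $\alpha\ge\bar\alpha$*

$$z(\alpha)=\begin{pmatrix}x(\alpha)\\ y(\alpha)\end{pmatrix}:=\begin{pmatrix}x_0+a/\alpha\\ y_0+b/\alpha\end{pmatrix}\in\arg\min_{z\in S_0}P(z,\alpha) \tag{5}$$

*and*

$$x(\alpha)\big(Mx(\alpha)+Ny(\alpha)+q\big)=\frac{a(Ma+Nb)}{\alpha^2}. \tag{6}$$

**Proof** We first compute the candidates. For a definite flat $F$, define two vectors, independent of $\alpha$, by

$$z_0:=\text{the minimizer of } g \text{ on } F,\qquad p:=\text{the minimizer of } f+Q \text{ on } L_F. \tag{7}$$

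The expansion of $g$ on $F$ about its minimizer has no linear term, so

$$g(z_0+h)=g(z_0)+Q(h)\qquad(h\in L_F). \tag{8}$$

Since $f$ is linear, this is equivalent to

$$P\Big(z_0+\frac h\alpha,\ \alpha\Big)=\alpha\, g(z_0)+f(z_0)+\frac{f(h)+Q(h)}{\alpha}\qquad(h\in L_F). \tag{9}$$

The right side is least at $h=p$. Hence $z_F(\alpha)=z_0+p/\alpha$.

It follows that the slack of any inequality of $S_0$ at any candidate is a polynomial in $\alpha$ divided by $\alpha$. So is the difference between the values of $P$ at any two candidates. Choose $\bar\alpha>0$ so that each of these finitely many functions has constant sign (positive, negative or zero) on $[\bar\alpha,\infty)$. On this range, neither the membership of the candidates in $S_0$ nor their ranking by $P$ changes. By Lemma 3.1, a best candidate in $S_0$ exists and solves (4). Therefore a single flat $F$ gives a solution of (4) for all $\alpha\ge\bar\alpha$. With its vectors $z_0$ and $p$, this is (5).

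Since $S_0$ is closed, $z_0=\lim_{\alpha\to\infty}z(\alpha)$ lies in $S_0$, and so $g(z_0)\ge0$. For any $v\in S$ and $\alpha\ge\bar\alpha$, (5) and (9) give

$$\alpha\, g(z_0)+f(z_0)+\frac{f(p)+Q(p)}{\alpha}\ \le\ P(v,\alpha)=f(v).$$

Letting $\alpha\to\infty$ yields first $g(z_0)=0$ and then $f(z_0)\le f(v)$. Thus $z_0$ solves (3). Now (8) with $h=p/\alpha$ is (6). $\square$

This completes the proof of [10, Theorem 3.2]. That theorem asserts (5) and (6) with $(z_0,p)$ drawn, for each $\alpha$, from a finite list of $\ell$ pairs. We have shown that one may take $\ell=1$.

**Remark** *(Choice of minimizer)* Here, as in [10], $z(\alpha)$ is a suitably chosen minimizer. No finite list can describe all minimizers in general: if all the data are zero, every $z\ge0$ solves (4). The proof does describe all minimizers whenever they are finite in number. To see this, list every definite flat whose candidate is optimal on $[\bar\alpha,\infty)$; the proof applies to each of them. Let $z$ be an isolated minimizer of (4) for some $\alpha\ge\bar\alpha$, and let $F$ be the flat of its active inequalities. Then $P(\cdot,\alpha)$ has a strict local minimum at $z$ along every line in $F$ through $z$. So $F$ is definite, $z=z_F(\alpha)$, and $F$ is on the list.

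The next result gives the extraction formula of [10, Corollary 3.3]. It also shows that (6) holds for every minimizer, isolated or not.

**Corollary 3.3** *In the setting of Theorem 3.2, if $\alpha_2>\alpha_1\ge\bar\alpha$, then*

$$z_0=\frac{\alpha_2z(\alpha_2)-\alpha_1z(\alpha_1)}{\alpha_2-\alpha_1}. \tag{10}$$

*Moreover, if $\alpha>\bar\alpha$, then every solution $z$ of (4) satisfies*

$$g(z)=\frac{Q(p)}{\alpha^2},\qquad f(z)+2\alpha g(z)=f(z_0). \tag{11}$$

**Proof** Formula (10) follows from $\alpha z(\alpha)=\alpha z_0+p$. By (7), $tf(p)+t^2Q(p)$ is least at $t=1$, so $f(p)=-2Q(p)$. By (9), the optimal value of (4) at any parameter $\beta\ge\bar\alpha$ is therefore $f(z_0)-Q(p)/\beta$. Hence the function

$$\beta\mapsto f(z)+\beta g(z)-f(z_0)+Q(p)/\beta$$

is nonnegative on $[\bar\alpha,\infty)$ and vanishes at the interior point $\alpha$. Its derivative vanishes there too, and these two equations give (11). $\square$

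The term $p/\alpha$ cannot be omitted from (5). Take $x\in R^2$, no variable $y$, $Mx+q=(x_1,\,1-x_1)$ and $f=-2x_1$. Then $g=x_1^2+x_2(1-x_1)$ and $S=\{0\}$. For $\alpha>1$ the only solution of (4) is $(1/\alpha,0)$, which is not in $S$.

## 4 Penalization with Uncoupled Equilibrium Constraints

Following [10], call the constraints *uncoupled* if $x=(x_1,x_2)$, $y=(y_1,y_2)$ and $q=(q_1,q_2)$ are partitioned into blocks so that

$$M=\begin{pmatrix}0&M_{12}\\ M_{21}&0\end{pmatrix},\qquad N=\begin{pmatrix}N_{11}&0\\ 0&N_{22}\end{pmatrix}. \tag{12}$$

In this case the term $p/\alpha$ disappears. The first assertion below is [10, Theorem 4.1]. For results like the second on compact sets, see [3].

**Theorem 4.1** ***Exactness at a Vertex*** *Assume (12) and the hypotheses of Theorem 3.2. Then one vertex of $S_0$ solves both the LPEC (3) and, for every $\alpha\ge\bar\alpha$, the penalty problem (4). For $\alpha>\bar\alpha$ the two problems have the same solutions.*

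**Proof** Each inequality of $S_0$ involves only $(x_2,y_1)$ or only $(x_1,y_2)$. Hence every $L_F$ is a product $L_1\times L_2$ with respect to these two groups of variables. The form

$$Q(z)=x_1(M_{12}x_2+N_{11}y_1)+x_2(M_{21}x_1+N_{22}y_2)$$

vanishes when either group is zero. So a definite flat has $L_1=\{0\}$ and $L_2=\{0\}$, and is a single point. Thus, in Theorem 3.2, $p=0$ and $z_0$ is a vertex of $S_0$.

For $\alpha>\bar\alpha$, (11) shows that each solution of (4) solves (3). Conversely, each solution of (3) has penalty value $f(z_0)=P(z_0,\alpha)$, and so solves (4). $\square$

To apply this to (1), take $x_1=r$ and $x_2=u$. Write $(w,\gamma)$ as a difference of two nonnegative vectors, collect these in $y_1$, and let $y_2$ be empty. The constraints then have the form (12). They are feasible by the proof of Proposition 2.1, and $er\ge0$ on $S_0$. Hence, for all large $\alpha$, every global minimizer of the penalty problem gives a plane with the least misclassification count.

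## 5 Conclusion

The exact penalty theorem for LPECs follows from two elementary facts. The penalty problem is solved on a flat where the residual is strictly convex, and on such a flat the square can be completed. The argument uses only that $f$ is linear and that $g$ is a quadratic function, nonnegative on a polyhedron containing no line. The lower bound on $f$ serves only to bound $P(\cdot,\alpha)$ below for large $\alpha$, so that weaker hypothesis is enough. Like the original, the theorem concerns global minimizers and gives no efficient way to find them. None should be expected in general, since LPECs include bilevel linear programs, which are NP-hard [4].
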